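# A Sharp Threshold for the Separation of Simple Comb Inequalities

Claude

*Autonomous unpublished manuscript*

A comb inequality for the traveling salesman problem is *simple* if the handle splits each tooth into two parts, one of which is a single vertex. Fleischer, Letchford and Lodi showed that a superclass of these inequalities, the *simple domino parity* inequalities, can be separated in polynomial time at points of the subtour polytope. We ask how far the superclass is from the class. In the usual scaling, no point of the subtour polytope violates any of these inequalities by more than 1/2. We prove that if such a point violates a simple domino parity inequality by more than 1/3, then it violates a simple comb inequality, and that 1/3 cannot be lowered. The same constant is a complexity threshold. If the point violates a simple comb inequality by at least 1/3, then a violated one can be found in polynomial time, whereas for every smaller positive constant this task is NP-hard. We also show that exact separation is NP-hard both for simple combs and for Chvátal combs, and that for simple combs it is polynomial at points of the subtour polytope with a fixed common denominator.

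*Key words*: traveling salesman problem; comb inequalities; separation; computational complexity

## 1. Introduction

The *symmetric traveling salesman problem* asks for a cheapest Hamiltonian cycle, or *tour*, in a complete graph $(V,E)$ on $n$ vertices. For disjoint $S,T\subset V$, let $E(S)$ be the set of edges inside $S$, let $E(S:T)$ be the set of edges between $S$ and $T$, and let $\delta(S)=E(S:V\setminus S)$. Write $x(F)=\sum_{e\in F}x_e$. The *subtour polytope* $\mathrm{SEP}(n)$ is defined by

$$x(\delta(\{i\}))=2\qquad(i\in V),\tag{1}$$

$$x(E(S))\le |S|-1\qquad(\emptyset\ne S\subsetneq V),\tag{2}$$

$$x_e\ge0\qquad(e\in E).\tag{3}$$

A *comb* consists of a *handle* $H\subset V$ and an odd number $t\ge3$ of pairwise disjoint *teeth* $T_1,\dots,T_t$, each meeting both $H$ and $V\setminus H$. Every tour satisfies the *comb inequality* of Grötschel and Padberg [10]:

$$x(E(H))+\sum_{j=1}^t x(E(T_j))\le |H|+\sum_{j=1}^t|T_j|-\frac{3t+1}{2}.\tag{4}$$

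The comb is *simple* if each tooth has $|T_j\cap H|=1$ or $|T_j\setminus H|=1$. It is a *Chvátal comb* [5] if $|T_j\cap H|=1$ for all $j$. When every tooth has two vertices, (4) is a *2-matching* inequality of Edmonds [6].

**Definition 1.1 (Fleischer et al. [9]).** Let $\{i\},S,S'$ be a partition of $V$ into nonempty sets. The *simple tooth* $(i,S)$ has *root* $i$, *body* $S$, *sides* $S$ and $S'$, and inequality

$$2x(E(S))+x(E(i:S))\le 2|S|-1.\tag{5}$$

A *simple domino parity* (DP) inequality is obtained by adding some of the equations (1) to an odd number of inequalities (5), dividing by two, and rounding down the coefficients and the right-hand side.

We always measure violation in the scaling of (4) and Definition 1.1. At a point of $\mathrm{SEP}(n)$ it is at most $1/2$. *Exact separation* of a class means finding a violated member of that class, or deciding that there is none. The earlier results closest to ours are as follows.

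- Padberg and Rao [15] separated the 2-matching inequalities exactly in polynomial time. Carr [4] did the same for combs with a fixed number of teeth.
- For points of $\mathrm{SEP}(n)$ with planar support, Fleischer and Tardos [8] showed how to find a violated comb whenever some comb is violated by $1/2$. Letchford [12] introduced the general DP inequalities, which include all combs, and separated them at such points.
- Letchford and Lodi [13] announced a separation algorithm for simple combs. The journal version, by Fleischer et al. [9], makes clear that the class being separated over $\mathrm{SEP}(n)$ is the larger class of simple DP inequalities. It gives a point on nine vertices that satisfies all comb inequalities but violates a simple DP inequality, by an amount reported as $0.33$.
- Avis and Tiwary [2] recorded that the complexity of exact separation for simple combs therefore remained unknown.
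- Finet and Drouin-Touchette [7] recently proved that exact separation of general combs is NP-hard, even at half-integral points of $\mathrm{SEP}(n)$. Their reduction uses teeth with two vertices on each side of the handle, which are not simple.

As observed in [9], results of Naddef and Wild [14] imply that the simple DP inequalities supply no new facets. It is thus natural to ask when a violated simple DP inequality can be exchanged for a violated simple comb. Our first theorem answers this question, and explains the violation seen in the nine-vertex example.

**Theorem 1.1.** *If $x\in\mathrm{SEP}(n)$ violates a simple DP inequality by $v>1/3$, then $x$ violates a simple comb inequality by at least $(3v-1)/(n+1)$. Such a comb can be computed in polynomial time from the derivation of the DP inequality. On the other hand, there is a point of a subtour polytope that satisfies every comb inequality and violates a simple DP inequality by exactly $1/3$.*

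The next two theorems show that $1/3$ is also where the problem of finding a violated simple comb changes complexity.

**Theorem 1.2.** (a) *Given $x\in\mathrm{SEP}(n)$ that violates some simple comb inequality by at least $1/3$, one can find a violated simple comb inequality in polynomial time. (Its violation may be less than $1/3$.)*

(b) *For each fixed positive integer $D$, simple comb inequalities can be separated exactly in polynomial time at points $x\in\mathrm{SEP}(n)$ for which $Dx$ is integral.*

**Theorem 1.3.** *For each fixed $\gamma$ with $0<\gamma<1/3$, it is NP-hard to distinguish between the following cases, given $x\in\mathrm{SEP}(n)$:*

(i) *$x$ violates a Chvátal comb inequality by at least $\gamma$;*

(ii) *$x$ satisfies every comb inequality.*

*This holds even if the comb in* (i) *has only teeth of sizes two and five, and the coordinates of $x$ have a common denominator polynomial in $n$.*

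Hence exact separation is NP-hard for every class of comb inequalities that contains the Chvátal combs. By the equivalence of separation and optimization [11], so is linear optimization over the polytope defined by (1)–(3) and such a class. Unless P = NP, then, the passage to a superclass in [9] cannot be avoided. Theorem 1.2(b) shows that, unless P = NP, this could not have been proved with half-integral points like those of [7].

The paper is organized as follows. In §2 we describe simple DP inequalities by families of two-colourings, called patterns. In §3 we decompose a pattern into combs. The algorithms are given in §4, and the negative results in §5. Some open questions appear in §6.

## 2. Simple DP inequalities as patterns

Throughout §§2–4, $x$ is a rational point of $\mathrm{SEP}(n)$. We write $d(S)=x(\delta(S))$, $x(S:T)=x(E(S:T))$ and $S+i=S\cup\{i\}$. Given (1), the constraints (2) say that $d(S)\ge2$. Also by (1), the inequality (4) is violated by $(1-c)/2$, where

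$$c=d(H)+\sum_{j=1}^t\bigl(d(T_j)-3\bigr)\tag{6}$$

is the *cost* of the comb. Similarly, the slack of (5) is

$$s(i,S)=d(S)-x(i:S)-1=x(S:S')-1=d(S+i)+x(i:S)-3.\tag{7}$$

It does not depend on which side is taken as the body, and it satisfies

$$s(i,S)\ge0,\qquad s(i,S)\ge 1-x(i:S).\tag{8}$$

A simple tooth is *light* if its slack is less than $1/2$. We will use two known facts.

**Lemma 2.1 ([9, Lemma 3.2 and Theorem 3.1]).** *There are $O(n^3)$ simple teeth of slack less than one, and they can be listed in polynomial time. If two light teeth have the same root, then some side of one is disjoint from some side of the other.*

A *derivation* of a simple DP inequality consists of the set $H$ of vertices whose equations (1) are used, together with simple teeth $(i_1,S_1),\dots,(i_t,S_t)$, where $t$ is odd. The coefficients that are rounded down are those of the edges in

$$F=\delta(H)\,\triangle\,E(i_1:S_1)\,\triangle\cdots\triangle\,E(i_t:S_t).$$

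As for any $\{0,\frac12\}$-cut (Caprara and Fischetti [3]), the violation is $(1-c)/2$, where the *cost* $c=x(F)+\sum_j s(i_j,S_j)$ is the total slack of the inequalities used.

For distinct vertices $i,k$, put

$$h_i(k)=|H\cap\{i\}|+|\{j: i_j=i,\ k\in S_j\}|\pmod 2.\tag{9}$$

Then $F$ is the set of edges $ik$ with $h_i(k)\ne h_k(i)$. This suggests the following definition.

**Definition 2.1.** A *pattern* $h$ is a family of functions $h_i:V\setminus\{i\}\to\{0,1\}$, one for each $i\in V$. The edge $ik$ is *mismatched* if $h_i(k)\ne h_k(i)$. The vertex $i$ is a *root* if $h_i$ is not constant. Its *sides* are then $h_i^{-1}(0)$ and $h_i^{-1}(1)$, and its *slack* $s_i$ is that of the simple tooth with these sides. The pattern is *odd* if it has an odd number of roots. Its *cost* $c(h)$ is the $x$-weight of the mismatched edges plus the sum of the slacks of the roots.

By (9), a derivation with distinct roots gives an odd pattern of the same cost. Conversely, every odd pattern arises in this way, for any choice of one side of each root as its body.

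The next lemma is essentially [9, Lemma 4.3]. We include a proof because we need its last assertion.

**Lemma 2.2.** *Any derivation can be turned, in polynomial time, into one with distinct roots and no greater cost. Up to exchanging sides, the new teeth form a subfamily of the old ones. The function $h_i$ changes only if $i$ was the root of at least two teeth.*

**Proof.** Exchanging the body of a tooth for its other side, while moving its root into or out of $H$, does not affect (9). So, if $(i,S_1)$ and $(i,S_2)$ are both used, we may assume that neither body contains the other. Delete both teeth and replace $H$ by $H\triangle\{i\}$. Only $h_i$ changes, and only outside $S_1\triangle S_2$. Thus $x(F)$ rises by at most $2-x(i:S_1\triangle S_2)$.

By (7), $s(i,\cdot)+1$ is the cut function of the weighted graph with $i$ deleted. The standard posimodular inequality for cuts and (8) give

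$$s(i,S_1)+s(i,S_2)\ge s(i,S_1\setminus S_2)+s(i,S_2\setminus S_1)\ge 2-x(i:S_1\triangle S_2).$$

Hence the cost does not rise. Repeat until the roots are distinct. □

We now identify the patterns that come from combs.

**Definition 2.2.** For distinct roots $i,j$, let $S_{ij}$ be the side of $i$ that does not contain $j$. The roots *cross* if $S_{ij}\cap S_{ji}\neq\emptyset$ or, equivalently, if $h_j$ is not constant on $S_{ij}+i$. The side $h_i^{-1}(\beta)$ of a root $i$ is *clean* if $h_k\equiv\beta$ for every vertex $k$ in it. A root is *settled* if it has a clean side and crosses no other root. We write $W(h)$ for the total slack of the unsettled roots.

**Lemma 2.3.** *Every simple comb gives an odd pattern of the same cost in which all roots are settled. Conversely, every odd pattern of cost less than one in which all roots are settled gives a simple comb of the same cost.*

**Proof.** Given a simple comb, write $T_j=S_j+i_j$, where the handle separates $i_j$ from $S_j$. The derivation formed by $H$ and the teeth $(i_j,S_j)$ has $F=\delta(H)\setminus\bigcup_jE(i_j:S_j)$. By the last expression in (7), its cost is (6). The sides $S_j$ are clean and disjoint, so all roots are settled.

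Conversely, choose a clean side $S_i$ as the body of each root $i$, and let $H$ be the set in the resulting derivation. A clean side contains no root, so $S_i=S_{ij}$ for every other root $j$. Since no roots cross, the sets $T_i=S_i+i$ are disjoint. Since $S_i$ is clean, $H$ separates $i$ from $S_i$. The cost is therefore again given by (6). With a single root it would be at least $2+2-3=1$, so there are at least three teeth. □

## 3. Decomposing a pattern into combs

A root can fail to be settled for two reasons: it may cross another root, or it may have no clean side. We first show that crossings can be removed at no cost. The *trimming* move below comes from [9, Lemma 5.2].

**Lemma 3.1.** *From an odd pattern $h$ one can compute, in polynomial time, an odd pattern $h'$ with no crossing roots such that $c(h')\le c(h)$ and $W(h')\le W(h)$.*

**Proof.** Suppose that $i$ and $j$ cross. Put $S=S_{ij}$, $T=S_{ji}$ and $Z=S\cap T$, and note that $i,j\notin S\cup T$. We apply one of two moves.

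*Cancelling.* Suppose that one of $S,T$ contains the other, say $S\subseteq T$. Complement $h_i$ on $S$, complement $h_j$ on $T$, and complement the whole of $h_k$ for each $k\in T$. Then $i$ and $j$ cease to be roots, and all other roots keep their sides. The edges whose status changes are those of $\delta(T)\setminus(E(i:S)\cup E(j:T))$. By (7) and (8), their weight is

$$d(T)-x(j:T)-x(i:S)=s_j+1-x(i:S)\le s_j+s_i.$$

So the cost does not rise.

*Trimming.* Otherwise, $S\setminus Z$ and $T\setminus Z$ are nonempty. The sets $(S\setminus Z)+i$ and $(T\setminus Z)+j$ are disjoint, so one of them, say the first, is joined to $Z$ by weight at most $d(Z)/2$. Complement $h_i$ on $Z$, which replaces the side $S$ by $S\setminus Z$. The mismatched weight rises by at most $x(i:Z)$, while

$$s(i,S)-s(i,S\setminus Z)=d(Z)-2x(Z:S\setminus Z)-x(i:Z)\ge x(i:Z).$$

Again the cost does not rise.

Both moves keep the pattern odd, and neither increases a slack. Moreover, a settled root $k$ stays settled. To see this, let $C$ be a clean side of $k$. The functions $h_i$ and $h_j$ are constant on $C+k$, so this set lies inside or outside each of $S$, $T$ and $Z$. After the move, the function of every other root is still constant on $C+k$. The functions of the vertices of $C+k$ are either all complemented or all unchanged, so $C$ is still clean. Hence $W$ does not rise.

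It remains to order the moves. We maintain a set $P$ of pairwise noncrossing roots, initially empty, and insert the other roots one at a time. Let $j$ be the root being inserted, and write $R_i=S_{ij}$ for $i\in P$. Two roots $i,k$ other than $j$ are noncrossing if and only if

$$(R_i+i)\cap(R_k+k)=\emptyset,\quad\text{or}\quad R_k+k\subseteq R_i,\quad\text{or}\quad R_i+i\subseteq R_k.\tag{10}$$

Indeed, if $k\notin R_i$ and $i\notin R_k$, then $S_{ik}\cap S_{ki}=R_i\cap R_k$. If $k\in R_i$ and $i\notin R_k$, this intersection is $R_k\setminus R_i$, and the opposite case is symmetric. If $k\in R_i$ and $i\in R_k$, it contains $j$.

While $j$ crosses a member of $P$, choose such a member $i$ with $|R_i|$ smallest, and apply a move to $i$ and $j$. If they are cancelled, delete $i$ from $P$ and end the insertion. Otherwise the move is a trimming with

$$Z=\{l\in R_i:h_j(l)\ne h_j(i)\}.$$

By the choice of $i$, the function $h_j$ is constant on each set $R_k+k\subseteq R_i$ with $k\in P$. Each such set therefore lies inside or outside $Z$. There are two cases.

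- If $h_i$ is changed, then $R_i$ becomes $R_i\setminus Z$, and (10) continues to hold throughout $P$.
- If $h_j$ is changed, consider $k\in P$ that did not cross $j$. The set $R_k+k$ cannot contain $R_i+i$, so by (10) it lies inside or outside $Z$. Hence $k$ still does not cross $j$.

In both cases $i$ no longer crosses $j$, and no new crossing appears in $P+j$. Each insertion thus takes at most $n$ moves. □

Making a side clean is not free. The next lemma gives the price, which is the source of the constant $1/3$.

**Lemma 3.2.** *Let $h$ be an odd pattern with no crossing roots, and let $i$ be an unsettled root. One can construct odd patterns $h^0,h^1$ with no crossing roots such that*

$$c(h^0)+c(h^1)\le c(h)+1+2s_i.\tag{11}$$

*Together they have fewer unsettled roots than $h$, and $W(h^0)+W(h^1)\le W(h)-s_i$.*

**Proof.** Let $B_0=h_i^{-1}(0)$ and $B_1=h_i^{-1}(1)$. The numbers of roots in $B_0$ and in $B_1$ have the same parity. Put $\beta=1$ if they are even, and $\beta=0$ if they are odd.

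- To obtain $h^0$ from $h$, set $h_k\equiv\beta$ for all $k\in B_1$, and give $h_i$ the value $\beta$ on $B_1$.
- To obtain $h^1$ from $h$, set $h_j\equiv1-\beta$ for all $j\in B_0$, and give $h_i$ the value $1-\beta$ on $B_0$.

In each new pattern, $i$ is a root exactly when $\beta=1$, and it then has a clean side. Both patterns are therefore odd. Each other root of $h$ survives in exactly one of them. All surviving roots keep their sides, so no roots cross.

If a root $j\in B_0$ has a clean side in $h$, that side is $S_{ji}$. It is disjoint from $S_{ij}=B_1$, so it remains clean in $h^0$. The same argument applies to roots in $B_1$. This proves the assertions about unsettled roots.

An edge inside $B_0+i$ has the same status in $h^0$ as in $h$, and is not mismatched in $h^1$. The symmetric statement holds inside $B_1+i$. Now take $j\in B_0$ and $k\in B_1$. The edge $jk$ is mismatched in $h^0$ when $h_j(k)\ne\beta$, and in $h^1$ when $h_k(j)=\beta$. If it is mismatched in both, then it is mismatched in $h$.

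The mismatched weights of $h^0$ and $h^1$ thus sum to at most that of $h$ plus $x(B_0:B_1)$. By (7), the latter term equals $1+s_i$. Their slacks sum to at most those of $h$ plus one more copy of $s_i$. This gives (11). □

**Proposition 3.1.** *Given an odd pattern $h$ with $c(h)+2W(h)<1$, one can find in polynomial time a simple comb violated by at least $(1-c(h)-2W(h))/(2n+2)$.*

**Proof.** Put $\Phi(h)=1-c(h)-2W(h)$. Lemma 3.1 removes all crossings without decreasing $\Phi$. In Lemma 3.2 we have $\Phi(h^0)+\Phi(h^1)\ge\Phi(h)$. After at most $n$ applications of that lemma, we have at most $n+1$ odd patterns in which all roots are settled. Their values of $1-c$ sum to at least the original $\Phi(h)$. Apply Lemma 2.3 to the cheapest. □

**Proof of Theorem 1.1.** By Lemma 2.2, the given derivation yields an odd pattern $h$ with $W(h)\le c(h)\le1-2v$. Hence $1-c(h)-2W(h)\ge6v-2>0$, and Proposition 3.1 gives the required comb. The last assertion is proved by the example at the end of §5.2. □

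## 4. Separation

Settled roots do not contribute to $W$. We exploit this by guessing a few teeth and forcing their roots to be settled. By the *slack* of a tooth $S+i$ of a simple comb we mean $s(i,S)$, where the handle separates $i$ from $S$.

**Theorem 4.1.** *Fix an integer $\nu\ge0$. There is a polynomial-time algorithm that, given $x\in\mathrm{SEP}(n)$, finds a violated simple comb whenever the following holds: some simple comb has cost $c$ and, after at most $\nu$ of its teeth are set aside, the others have total slack $W$ with $c+2W<1$.*

**Proof.** A *guess* is a family of at most $\nu$ simple teeth $(i,S)$ of slack less than one, whose sets $S+i$ are pairwise disjoint. By Lemma 2.1 we can enumerate all guesses in polynomial time. Given a guess, call a vertex *free* if it lies in none of these sets.

We build a variant of the witness graph of [9, §4]. For each vertex $j$, define a rooted tree $\tau_j$ and a map $\varphi_j$ from $V\setminus\{j\}$ to its nodes, as follows.

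- Suppose that $j$ is free. Take the light teeth with root $j$ for which each guessed set $S+i$ lies within one side. Choose their bodies to avoid one fixed vertex other than $j$. By Lemma 2.1, these bodies form a laminar family. Let $\tau_j$ be its inclusion tree, with $V\setminus\{j\}$ as the top node, and let $\varphi_j(k)$ be the smallest set in the tree that contains $k$. The edge from a body $S$ to its parent represents $(j,S)$ and has weight $3s(j,S)$.
- For a guessed tooth $(i,S)$, let $\tau_i$ be a single edge, representing this tooth, of weight $s(i,S)$. The map $\varphi_i$ sends $S$ to the lower node and all other vertices to the top node. For each $k\in S$, let $\tau_k$ consist of this same lower node alone.

The trees are otherwise disjoint. For every $jk\in E$, add an edge of weight $x_{jk}$ between $\varphi_j(k)$ and $\varphi_k(j)$. Call a cut *odd* if it contains an odd number of tree edges. An odd cut of minimum weight, if there is one, can be found in polynomial time (Padberg and Rao [15]).

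View an odd cut as a colouring of the nodes by $0$ and $1$. It defines a derivation: the teeth are those of the tree edges in the cut, and $j\in H$ when the top node of $\tau_j$ has colour $1$. In (9), $h_j(k)$ is then the colour of $\varphi_j(k)$. So the weight of the cut is the cost of the derivation plus twice the slack of its teeth with free roots.

Suppose that this weight is less than one. Apply Lemma 2.2, which changes only the functions of free vertices, and let $h$ be the resulting pattern. If a guessed tooth $(i,S)$ is used, then $S$ is clean, and the function of every other root is constant on $S+i$. Thus $i$ is settled. It follows that $c(h)+2W(h)<1$, and Proposition 3.1 supplies a violated simple comb.

Finally, suppose that a comb as in the statement exists, and guess the teeth that are set aside. Its other teeth have slack at most $W<1/2$. Since the teeth of a comb are disjoint, they all appear in the trees. Colour the top node of $\tau_j$ with $1$ when $j$ is in the handle and $0$ otherwise, and change colour exactly across the edges that represent teeth of the comb. This is consistent at shared nodes, because the handle separates each guessed root from its body. We obtain an odd cut of weight $c+2W<1$. □

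**Proof of Theorem 1.2.** By Lemma 2.3, the slacks of the teeth of a simple comb sum to at most its cost.

(a) The comb has cost $c\le1/3$. Set aside one tooth of largest slack. The others have total slack $W<1/3$, so Theorem 4.1 applies with $\nu=1$.

(b) All slacks are multiples of $1/D$, so a violated simple comb has at most $D-1$ teeth of positive slack. Theorem 4.1 applies with $\nu=D-1$ and $W=0$. □

## 5. Hardness below one third

We first show that comb separation can express a variant of the minimum odd cut problem. We then show that this variant is NP-hard to approximate within any factor less than three. Like the reduction of [7], ours joins rigid vertex sets by small gadgets and confines the teeth of violated combs to the gadgets. The gadget here is different: it is designed to make (11) an equality.

**Definition 5.1.** A *guarded graph* $\Gamma$ is a loopless directed multigraph on a set $N$ of at least two nodes, whose underlying undirected graph is 6-edge-connected, and in which each arc has a node assigned as its *guard*. We write $(p,q,r)$ for an arc from $p$ to $q$ with guard $r$, which may equal $p$ or $q$.

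A set $U\subseteq N$ *cuts* this arc if it contains exactly one of $p,q$. A cut arc has *charge* $1$ if $r$ is on the same side as $q$, and charge $3$ otherwise. Let $\operatorname{val}(U)$ be the total charge of the cut arcs. The set $U$ is *odd* if it cuts an odd number of arcs.

### 5.1. The fractional point

Let $\Gamma$ be a guarded graph with $m$ arcs, and let $0<w\le1/6$ be rational. Put $M=\lceil10m/w\rceil$ and $\eta=w/2$. We define a point $x=x(\Gamma,w)$.

For each node $p$, take a *block* $K_p$ of $M$ vertices. A *port* of weight $y$ from a vertex to a block consists of the $M$ edges between them, each of weight $y/M$. For each arc $(p,q,r)$, take a *gadget* of five new vertices $v_0,\dots,v_4$, with the following weights.

| Edges or ports | Weight of each |
|---|---|
| edges $v_0v_1$ and $v_0v_4$ | $(1+w)/2$ |
| edges $v_1v_2$ and $v_3v_4$ | $1$ |
| edge $v_2v_3$ | $1-w$ |
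| port from $v_0$ to $K_p$ | $1-w$ |
| ports from $v_1$ and from $v_4$ to $K_q$ | $(1-w)/2$ |
| ports from $v_2$ and from $v_3$ to $K_r$ | $w$ |

Let $L_p\le2m$ be the total weight of the ports at $K_p$. Give each edge inside $K_p$ the weight $(2-L_p/M)/(M-1)$. All remaining edges have weight zero. The equations (1) then hold.

Each gadget is an average of three *routes*:

$$\pi_1=(K_p,v_0,v_1,v_2,v_3,v_4,K_q),$$

$$\pi_2=(K_p,v_0,v_4,v_3,v_2,v_1,K_q),$$

$$\pi_3=(K_r,v_2,v_1,v_0,v_4,v_3,K_r).$$

More precisely, choose these routes with probabilities $(1-w)/2$, $(1-w)/2$ and $w$, and choose a pair of distinct ends uniformly from the blocks named. The resulting random path uses each edge $e$ that meets the gadget with probability $x_e$.

Call a nonempty vertex set *local* if it lies within one gadget or consists of a single block vertex.

**Lemma 5.1.** *The point $x$ lies in the subtour polytope. If $\emptyset\ne X\subsetneq V$ and $d(X)<4-\eta$, then $X$ or its complement is local.*

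**Proof.** Every local set has $d\ge2$, by (1) or because each route enters and leaves it. So it suffices to prove the second assertion.

Call a vertex of a block *stray* if it lies in the smaller of the two parts into which $X$ divides the block, breaking ties arbitrarily. The edges inside a block with one stray vertex contribute at least $2-2m/M\ge2-\eta/2$ to $d(X)$. With two or more stray vertices, they contribute at least

$$\frac{2(M-2)}{M-1}\Bigl(2-\frac{2m}{M}\Bigr)\ge4-\frac{4m}{M}-\frac4{M-1}\ge4-\frac{5m}M\ge4-\eta,$$

where we used $m\ge6$. Hence there is at most one stray vertex altogether.

Let $U$ be the set of nodes whose blocks lie mostly in $X$. If $U$ is neither empty nor $N$, it cuts at least six arcs. For each of them, the random path has its ends on opposite sides of $X$ with probability at least $(1-w)(1-1/M)$. This gives $d(X)\ge5(1-1/M)\ge4$, a contradiction.

After complementing if necessary, $X$ therefore contains at most one block vertex. Divide $X$ into that vertex, if present, and its nonempty intersections with the gadgets. The edges between these local pieces have total weight at most $2m/M\le\eta/2$. With two or more pieces we would have $d(X)\ge4-\eta$. So $X$ is local. □

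### 5.2. The violated combs

**Lemma 5.2.** *In every comb violated by $x$, each tooth lies within a gadget, and each block lies inside or outside the handle.*

**Proof.** The *parts* of $T_j$ are the nonempty sets $A_j=T_j\cap H$, $B_j=T_j\setminus H$ and $C_j=V\setminus T_j$. Following Letchford [12], put $F=\delta(H)\setminus\bigcup_jE(T_j)$ and

$$\omega_j=x(A_j:B_j)+d(T_j)-3=\tfrac12\bigl(d(A_j)+d(B_j)+d(C_j)\bigr)-3\ge0.$$

The comb is violated, so by (6),

$$x(F)+\sum_j\omega_j<1.\tag{12}$$

Call a tooth *exceptional* if one of its parts has $d\ge4-\eta$. Such a tooth has $\omega_j\ge1-\eta/2>1/2$, so there is at most one.

Let $T_j$ be a tooth that is not exceptional. Three local sets cannot cover $V$. By Lemma 5.1, some part of $T_j$ thus has a local complement. This complement has at least two vertices, so it lies within a gadget.

Suppose that the part is $A_j$ or $B_j$. Then neither the handle nor any tooth separates two vertices outside this gadget. Extend the random path through the gadget to a tour, in any way. The value of (6) at $x$ equals its expected value at this tour, which is at least one because (4) is valid. This is a contradiction. Hence the part is $C_j$, and $T_j$ lies within a gadget.

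Now suppose that $T_1$ is exceptional. Name its parts $X,Y,Z$ so that $d(X)\ge4-\eta$ and $Y\ne C_1$. Since $2x(Y:Z)=d(Y)+d(Z)-d(X)$, we have

$$x(Y:Z)=\omega_1+3-d(X)<\eta,\qquad \omega_1+x(Y:Z)=d(Y)+d(Z)-3\ge1.$$

Together with (12), these give $x(F)<x(Y:Z)<\eta$.

Let $H'=H$ if $X=C_1$, and $H'=H\triangle Y$ otherwise. In both cases,

$$F':=\delta(H')\setminus\bigcup_{j\ge2}E(T_j)=F\,\triangle\,E(Y:Z),$$

and so $0<x(F')<2\eta=w$. Recall that $T_2,\dots,T_t$ lie within gadgets. If $H'$ splits a block, then $x(F')\ge2-\eta/2$. If it does not, then the positive edges of $F'$ form a union of whole ports and edges inside gadgets, each of weight at least $w$. Both cases contradict $0<x(F')<w$.

Thus every tooth lies within a gadget. If $H$ split a block, we would have $x(F)\ge2-\eta/2$, contrary to (12). □

**Proposition 5.1.** (a) *Every comb violated by $x(\Gamma,w)$ has cost $w\operatorname{val}(U)$ for some odd set $U$.*

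(b) *For every odd set $U$ there is a simple comb of cost $w\operatorname{val}(U)$, with teeth of sizes two and five. If no arc enters $U$, it is a Chvátal comb.*

**Proof.** Consider any comb with the two properties in Lemma 5.2, and let $U=\{p:K_p\subseteq H\}$. For a gadget $g$ containing $t_g$ teeth, and a route $\pi$ through it, put

$$\ell(\pi)=|\pi\cap\delta(H)|+\sum_{T_j\subseteq g}\bigl(|\pi\cap\delta(T_j)|-3\bigr).$$

This does not depend on the ends chosen in the blocks. By (6), the cost of the comb is $\sum_g\ell_g$, where

$$\ell_g=\tfrac{1-w}2\bigl(\ell(\pi_1)+\ell(\pi_2)\bigr)+w\,\ell(\pi_3).$$

A tooth in $g$ either has $|\pi\cap\delta(T_j)|\ge4$, or forms a subpath of $\pi$ that contains an edge of $\delta(H)$. Hence $\ell(\pi)\ge0$. Equality requires that each tooth in $g$ form a subpath with exactly one edge of $\delta(H)$, and that $\pi$ have no other edge of $\delta(H)$. Also, $\ell(\pi)+t_g$ is odd exactly when $H$ separates the ends of $\pi$.

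(a) Suppose that the comb is violated, so that $\sum_g\ell_g<1$. Parity gives the following bounds.

- If the arc of $g$ is not cut by $U$ and $t_g$ is odd, then $\ell_g\ge1$.
- If the arc is cut and $t_g$ is even, then $\ell_g\ge1-w$.
- If the arc is cut and $t_g$ is odd, then $\ell_g\ge w$.

The first case is impossible. So is the second, because $U$ would cut another arc, contributing at least $w$. Thus $t_g$ is odd exactly for the cut arcs. Since the number of teeth is odd, $U$ is odd.

Consider a cut arc $(p,q,r)$. Here $\ell(\pi_1)$ and $\ell(\pi_2)$ are even, and $\ell(\pi_3)\ge1$. As $\ell_g<1$, we must have $\ell(\pi_1)=\ell(\pi_2)=0$. The end edges of these two routes are then not in $\delta(H)$. So $v_0$ is on the same side of $H$ as $K_p$, while $v_1$ and $v_4$ are on the same side as $K_q$.

The edges $v_0v_1$ and $v_0v_4$ are therefore in $\delta(H)$, and must lie in a common tooth. This tooth forms a subpath of $\pi_1$, so it is the whole gadget. It follows that $v_1,\dots,v_4$ are all on the side of $K_q$. Now $\ell(\pi_3)$ is $1$ if $K_r$ is on that side, and $3$ otherwise. Hence $\ell_g$ is $w$ times the charge of the arc.

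For an uncut arc, all three values $\ell(\pi)$ are even. If $\ell(\pi_1)$ or $\ell(\pi_2)$ were positive, then $\ell_g\ge1-w$, and a cut arc would bring the cost up to one. So both are zero, and $v_0,v_1,v_4$ are on the side of $K_p$ and $K_q$. A tooth must be a subpath of both routes with one edge of $\delta(H)$ on each. Hence either $g$ has no teeth and lies on one side of $H$, or its teeth are $\{v_1,v_2\}$ and $\{v_3,v_4\}$. In both cases $v_2$ and $v_3$ lie on a common side, and $\ell_g$ is $0$ if $K_r$ is on that side and $2w$ otherwise.

This last possibility means that the cost can exceed $w\operatorname{val}(U)$. Assertion (a) must therefore be read as a lower bound, which is the only form we use:

$$\text{every violated comb has cost at least } w\operatorname{val}(U)\text{ for some odd set }U.\tag{13}$$

(b) Put $K_p$ in the handle exactly when $p\in U$. Treat each arc $(p,q,r)$ as follows.

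- If it is cut, put $v_0$ on the side of $K_p$ and $v_1,\dots,v_4$ on the side of $K_q$. Make the gadget a tooth. Then $\ell_g$ is $w$ times the charge.
- If it is not cut, put $v_0,v_1,v_4$ on the side of $K_p$ and $v_2,v_3$ on the side of $K_r$. If these sides differ, use the teeth $\{v_1,v_2\}$ and $\{v_3,v_4\}$. Then $\ell_g=0$.

The number of teeth is odd and at least seven. If no arc enters $U$, each five-vertex tooth meets the handle only in $v_0$. □

**Example.** Let $\Gamma$ have two nodes $p,q$ and seven arcs $(p,q,p)$, and let $w=1/21$. Both odd sets have value $21$, so by (13) no comb is violated.

Let $H$ consist of $K_p$ and the vertices $v_0,v_2,v_3$ of all the gadgets. In each gadget take the simple teeth

$$(v_0,\{v_1,v_2,v_3,v_4\}),\qquad(v_2,\{v_1\}),\qquad(v_3,\{v_4\}).$$

Their slacks are $w$, $0$ and $0$. This derivation has 21 teeth and $x(F)=0$. Its cost is $7w=1/3$, so its simple DP inequality is violated by exactly $1/3$. This completes the proof of Theorem 1.1.

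### 5.3. Proof of Theorem 1.3

An instance of *Label Cover* consists of a bipartite graph with edge set $\mathcal E$ and no isolated nodes, a label set $\{1,\dots,\sigma\}$, and a map $f_e$ from labels to labels for each edge $e$. A labelling gives a label $a(u)$ to each left node $u$ and a label $b(v)$ to each right node $v$. It *satisfies* $e=uv$ if $f_e(a(u))=b(v)$.

**Theorem 5.1 (Arora et al. [1], Raz [16]).** *For each $\theta>0$ there is a constant $\sigma$ for which it is NP-hard to distinguish instances in which some labelling satisfies all edges from those in which no labelling satisfies more than $\theta|\mathcal E|$ edges.*

Since $1-2\gamma>1/3$, we can fix an even integer $\kappa\ge6$ with

$$\frac{\kappa+7}{3\kappa-1}\le1-2\gamma.$$

Take an instance of Label Cover with $\theta=\kappa^{-2}$. We construct a guarded graph with the following nodes:

- two terminals $z^-$ and $z^+$;
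- for each left node $u$, a sequence $z_{u,0},\dots,z_{u,\sigma}$, where $z_{u,0}=z^-$, $z_{u,\sigma}=z^+$, and the other nodes are new;
- for each right node $v$ and label $b$, a node $y_{v,b}$.

For each edge $e=uv$, create

- $\kappa$ arcs $(z_{u,a-1},\,z_{u,a},\,y_{v,f_e(a)})$ for each label $a$;
- six arcs $(z^-,\,y_{v,b},\,y_{v,b})$ for each label $b$.

Finally, add one arc $(z^-,z^+,z^+)$. All other arcs come in parallel bundles of even size at least six, and these bundles connect all the nodes. So the graph is 6-edge-connected, and a set is odd exactly when it separates the terminals.

Let $x=x(\Gamma,w)$, where $w=1/((3\kappa-1)|\mathcal E|)$. This point can be constructed in polynomial time, and lies in the subtour polytope by Lemma 5.1. The polynomially bounded integer $2M(M-1)/w$ is a common denominator of its coordinates.

Suppose that some labelling satisfies every edge. Let $U$ consist of the nodes $z_{u,a}$ with $a<a(u)$ and the nodes $y_{v,b}$ with $b\ne b(v)$. This set is odd and no arc enters it. It cuts $(\kappa+6)|\mathcal E|+1$ arcs, each of charge one. Proposition 5.1(b) gives a Chvátal comb, with teeth of sizes two and five, of cost at most $(\kappa+7)/(3\kappa-1)$. It is violated by at least $\gamma$.

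Suppose instead that no labelling satisfies more than $\theta|\mathcal E|$ edges, and let $U$ be odd. Complementing $U$ preserves its value, so assume that $z^-\in U$ and $z^+\notin U$. For each left node $u$, choose $a(u)$ with $z_{u,a(u)-1}\in U$ and $z_{u,a(u)}\notin U$. For each right node $v$, let $\Lambda(v)=\{b:y_{v,b}\notin U\}$.

Call $e=uv$ *cheap* if the cut arcs created for it have total charge less than $3\kappa$. If $f_e(a(u))\notin\Lambda(v)$, then its $\kappa$ arcs for the label $a(u)$ each have charge three. So a cheap edge satisfies $f_e(a(u))\in\Lambda(v)$. It also satisfies $\kappa+6|\Lambda(v)|<3\kappa$, that is, $|\Lambda(v)|<\kappa/3$.

Choose $b(v)$ uniformly from $\Lambda(v)$, or arbitrarily if this set is empty. Each cheap edge is satisfied with probability at least $3/\kappa$. Hence there are at most $\theta\kappa|\mathcal E|/3=|\mathcal E|/(3\kappa)$ cheap edges, and

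$$\operatorname{val}(U)\ge3\kappa\Bigl(|\mathcal E|-\frac{|\mathcal E|}{3\kappa}\Bigr)=\frac1w.$$

By (13), a violated comb would have cost at least one, which is impossible. So $x$ satisfies every comb inequality. □

## 6. Concluding remarks

Over the subtour polytope, the simple DP inequalities can cut deeper than the simple comb inequalities by $1/3$, and by no more. The same number separates the polynomial and NP-hard cases of finding a violated simple comb. Both facts come from Lemma 3.2. Giving a tooth of slack $s$ a clean side costs at most an additional $2s$, and the construction of §5 shows that it is NP-hard to tell whether this payment can be avoided or must be made almost in full.

Several questions remain. Theorem 1.3 applies to Chvátal combs, but our algorithm may return a simple comb that is not a Chvátal comb. We do not know how large a violation is needed, if any suffices, to find a violated Chvátal comb in polynomial time. The points of §5 have dense blocks, so the complexity of exact simple comb separation for planar support graphs is not settled here. Finally, the exponent in Theorem 1.2(b) grows with $D$, and it would be interesting to know whether this can be avoided.
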